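# Subset Selection for Sparse Regression: The Condition Number Is the Exact Approximation Threshold Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression, i.e., choosing a few variables to predict a target linearly, is a central case of subset selection. Pareto optimization algorithms such as POSS and PORSS search for the trade-off between the size of a subset and its fit. In this paper, we determine how well this trade-off can be approximated in polynomial time when the covariance matrix has condition number at most a fixed $\kappa>1$. Unless P = NP, a polynomial-time algorithm using $\lceil\omega k\rceil$ variables can guarantee a fraction $\beta\le 1$ of the best $R^2$ of $k$ variables if and only if $\beta\le\omega/\kappa$. In particular, matching the best $k$ variables costs a factor of exactly $\kappa$ in size. This proves a conjecture of Axiotis and Sviridenko from P ≠ NP alone, with the exact constant. The best earlier bound excluded factors $O(\kappa^{1-c})$ and assumed a variant of the Small-Set Expansion Hypothesis. We also prove that, unless P = NP, the best approximation ratio for the mean squared error is exactly $\kappa$. The main tool may be of independent interest: it is NP-hard to distinguish subspaces that almost contain a nonzero 0/1 vector from subspaces that are almost orthogonal to every 0/1 vector.

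## Introduction

This paper studies sparse regression, where at most $k$ out of $n$ observation variables are selected to maximize the squared multiple correlation $R^2$ with a target. The problem is NP-hard (Natarajan 1995), and without assumptions on the data it stays hard when many more than $k$ variables are allowed (Foster, Karloff, and Thaler 2015). Guarantees therefore depend on a parameter of the instance.

The greedy algorithm achieves the ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio (Das and Kempe 2011). POSS (Qian, Yu, and Zhou 2015) treats size and fit as two objectives and evolves subsets of all sizes below $2k$. Qian, Bian, and Feng (2020) added recombination to obtain PORSS, which keeps the ratio $1-e^{-\gamma}$ and is nearly optimal on the data sets where the optimum could be computed. This ratio cannot be improved for general objectives given by a value oracle (Harshaw et al. 2019). However, a regression instance is an explicit matrix, and an oracle bound does not apply to it. This raises the question of how far better operators, or any other efficient method, can push the trade-off between size and fit.

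The standard parameter for this question is the condition number $\kappa$ of the covariance matrix, or its restriction to sparse vectors. To match the best $k$ variables up to an error $\xi$, greedy methods use $O(\kappa k\log(1/\xi))$ variables (Shalev-Shwartz, Srebro, and Zhang 2010), and hard thresholding uses $O(\kappa^2k)$ (Jain, Tewari, and Kar 2014). Axiotis and Sviridenko (2021) achieved $O(\kappa k)$ and conjectured that the linear dependence on $\kappa$ cannot be improved. Lin, Mirrokni, and Woodruff (2026) recently excluded $O(\kappa^{1-c}k)$ for every $c>0$. Their proof assumes a randomized exact-volume form of the Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010).

In this paper, we remove that hypothesis and find the exact thresholds. For every fixed rational $\kappa>1$ and $\varepsilon>0$, the following holds on instances with condition number at most $\kappa$.

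| Goal | Polynomial time | NP-hard |
|---|---|---|
| Number of variables used to match the best $k$ | $\lceil\kappa k\rceil$ | $(\kappa-\varepsilon)k$ |
| Ratio for $R^2$ with $\lceil\omega k\rceil$ variables, $\omega<\kappa$ | $\omega/\kappa$ | $\omega/\kappa+\varepsilon$ |
| Ratio for the mean squared error with $k$ variables | $\kappa$ | $\kappa-\varepsilon$ |

The algorithms use standard tools and are included to show tightness. Our main contribution is the last column. It follows from Theorem 2, an analogue of the Small-Set Expansion Hypothesis in which an orthogonal projection replaces the random walk matrix of a graph. We prove this analogue by a deterministic reduction that needs only the PCP theorem and expander graphs.

## Subset Selection

Let $v_1,\dots,v_n$ be the observation variables and $z$ the target, all with mean 0 and variance 1. An instance consists of the rational covariances $\mathbf C_{ij}=\mathbb E[v_iv_j]$ and $b_i=\mathbb E[v_iz]$. For a set $S$ of indices, $\mathbf 1_S$ is its 0/1 vector, and $\mathbf C_S$ and $\boldsymbol b_S$ are the restrictions to $S$. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the positive semidefinite order.

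**Definition 1** (Sparse Regression). *For a set $S$ of variables, let*
$$R^2(S)=\max_{\mathrm{supp}(\boldsymbol\alpha)\subseteq S}\big(2\boldsymbol b^\top\boldsymbol\alpha-\boldsymbol\alpha^\top\mathbf C\boldsymbol\alpha\big),\qquad \mathrm{MSE}(S)=1-R^2(S).$$
*Given a budget $k\le n$, the optimal value is $\mathrm{OPT}_k=\max_{|S|\le k}R^2(S)$.*

**Definition 2** (Condition Number). *For rational $\kappa>1$, an instance is $\kappa$-conditioned if it comes with a rational $\mu>0$ such that $\mu\mathbf I\preceq\mathbf C\preceq\kappa\mu\mathbf I$.*

On such instances $R^2(S)=\boldsymbol b_S^\top\mathbf C_S^{-1}\boldsymbol b_S$. The *restricted* condition number $\kappa_s$ is the ratio of the largest to the smallest eigenvalue found among the principal submatrices of order at most $s$. We have $\kappa_s\le\kappa$ for all $s$, so hardness under Definition 2 implies hardness for restricted condition numbers.

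**Definition 3** (Approximation of the Pareto Front). *For constants $\omega>0$ and $0<\beta\le1$, an $(\omega,\beta)$-approximation algorithm always returns a set $S$ with $|S|\le\lceil\omega k\rceil$ and $R^2(S)\ge\beta\cdot\mathrm{OPT}_k$.*

Our results also hold when the input is a data matrix. Indeed, a rational positive semidefinite matrix can be written in polynomial time as $\mathbf X^\top\mathbf X$ with $\mathbf X$ rational. To do so, take an $\mathbf{LDL}^\top$ decomposition, and write each diagonal entry $p/q=pq/q^2$ as a sum of rational squares using the binary expansion of $pq$.

## The Rounding Algorithm

The upper bound uses the perspective relaxation (Pilanci, Wainwright, and El Ghaoui 2015; Dong, Chen, and Linderoth 2015):
$$
\begin{aligned}
\max\quad &G=2\boldsymbol b^\top\boldsymbol\alpha-\boldsymbol\alpha^\top(\mathbf C-\mu\mathbf I)\boldsymbol\alpha-\mu\textstyle\sum_j y_j\\
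\text{s.t.}\quad&\alpha_j^2\le x_jy_j,\quad 0\le x_j\le1,\quad 0\le y_j\le1/\mu,\quad\textstyle\sum_jx_j\le k.
\end{aligned}\tag{1}
$$
The objective is concave. The feasible region is a compact convex set containing an explicit ball. Thus, the ellipsoid method finds a feasible rational point within $\xi$ of the maximum in time polynomial in the input size and $\log(1/\xi)$ (Grötschel, Lovász, and Schrijver 1988).

Algorithm 1 rounds this point by systematic sampling (Madow 1949). Its analysis is a form of Maurey's sparsification argument, as used by Shalev-Shwartz, Srebro, and Zhang (2010).

**Algorithm 1** Rounding Algorithm

**Input:** a $\kappa$-conditioned instance; positive integers $k$ and $r$
**Parameter:** the accuracy $\xi$
**Output:** a set of at most $r$ variables
**Process:**

1. Find a feasible point $(\boldsymbol x,\boldsymbol y,\boldsymbol\alpha)$ of Eq. (1) within $\xi$ of the maximum.
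2. Let $p_j=\min\{1,rx_j/k\}$. Starting at 0, place half-open intervals $I_1,\dots,I_n$ of lengths $p_1,\dots,p_n$ end to end.
3. For $\tau\in[0,1)$, let $S_\tau=\{j\mid I_j\cap(\tau+\mathbb Z)\ne\emptyset\}$. There are at most $n+1$ distinct such sets.
4. Return the set $S_\tau$ with the largest $R^2$.

## The Reduction

We use two known results.

- **Gap 3SAT-5** (Feige 1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $c_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, i.e., those for which every assignment falsifies at least a $c_0$ fraction of the clauses.
- **Expanders** (see Dinur 2007, together with Cheeger's inequality). There are constants $\Delta_0$ and $c_1\in(0,1]$ such that, for every $m$, one can construct in polynomial time a multigraph $H$ on $m$ vertices with degrees at most $\Delta_0$ and $\sum_{uw\in H}(h_u-h_w)^2\ge c_1\|\boldsymbol h-\bar h\mathbf 1\|^2$ for all $\boldsymbol h\in\mathbb R^m$. Here $\bar h$ is the mean of $\boldsymbol h$.

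The reduction turns a formula into a subspace in three steps. It has two constant integer parameters, $t$ and $J\ge2$.

**Step 1: consistency.** Let $U$ be the set of the $m$ clauses, and build $H$ on $U$. The *labels* $\Sigma=\{1,\dots,7\}$ name the satisfying assignments of each clause. A *link* is a pair of distinct clauses $\{u,w\}$ together with a variable $y$ that they share. Each clause is in 12 links.

For $\boldsymbol g\in\mathbb R^{U\times\Sigma}$, let $g(u)=\sum_ag(u,a)$, and let $g(u\mid y=e)$ be the same sum over only the labels that set $y$ to $e$. Define
$$Q(\boldsymbol g)=\sum_{\text{links }(\{u,w\},y)}\ \sum_{e\in\{0,1\}}\big(g(u\mid y=e)-g(w\mid y=e)\big)^2+\sum_{uw\in H}\big(g(u)-g(w)\big)^2 .$$
Let $\Delta=12+\Delta_0$. Each square involves at most 14 entries, and each entry occurs in at most $\Delta$ squares. Hence $Q(\boldsymbol g)\le14\Delta\|\boldsymbol g\|^2$. Let $\mathbf W$ be the symmetric matrix with
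$$\boldsymbol g^\top\mathbf W\boldsymbol g=\|\boldsymbol g\|^2-Q(\boldsymbol g)/(14\Delta).$$
Then $\mathbf 0\preceq\mathbf W\preceq\mathbf I$, and $\mathbf W$ connects each clause to at most $\Delta$ other clauses.

**Step 2: product.** Identify $\mathbb R^{U^t\times\Sigma^t}$ with the $t$-th tensor power of $\mathbb R^{U\times\Sigma}$. Let $\mathbf W_i$ act as $\mathbf W$ on the $i$-th factor and as the identity on the others. Let $\mathbf P$ be the orthogonal projection onto
$$\mathcal A=\{\boldsymbol g\mid \mathbf W_i\boldsymbol g=\boldsymbol g\text{ for all }1\le i\le t\}.$$
For $\boldsymbol u\in U^t$, we call $g(\boldsymbol u,\cdot)\in\mathbb R^{\Sigma^t}$ a *block* of $\boldsymbol g$. The *width* of $\boldsymbol g$ is the largest number of nonzero entries in a block. The same term is used for $t=1$.

**Step 3: encoding at $J$ levels.** Let $X=\{1,\dots,2^J\}^{\Sigma^t}$ and $K=|X|$. For $1\le j\le J$, let the *level* $\Omega_j$ consist of $2^j$ copies of $X$. Let $\Omega$ be the disjoint union of the levels.

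For $\boldsymbol a\in\Sigma^t$, the set $T_{\boldsymbol a}\subseteq\Omega$ contains a point $\boldsymbol x$ of $\Omega_j$ iff $2^j$ divides $x_{\boldsymbol a}$. It has exactly $K$ points in each level. Define $\boldsymbol\psi_{\boldsymbol a}\in\mathbb R^\Omega$ to equal $\mathbf 1_{T_{\boldsymbol a}}-2^{-j}$ on $\Omega_j$.

At a uniformly random point of $\Omega_j$, the values of the different $\boldsymbol\psi_{\boldsymbol a}$ are independent, with mean 0 and variance $2^{-j}(1-2^{-j})$. Thus, these vectors are pairwise orthogonal, and
$$\sigma^2:=\|\boldsymbol\psi_{\boldsymbol a}\|^2=K\sum_{j=1}^J(1-2^{-j})\ge(J-1)K,\qquad\|\mathbf 1_{T_{\boldsymbol a}}-\boldsymbol\psi_{\boldsymbol a}\|^2=K\sum_{j=1}^J2^{-j}\le K.\tag{2}$$

Let $\mathbf E$ be the matrix with the orthonormal columns $\boldsymbol\psi_{\boldsymbol a}/\sigma$. Let $\tilde{\mathbf E}:\mathbb R^{U^t\times\Sigma^t}\to\mathbb R^{U^t\times\Omega}$ apply $\mathbf E$ to each block. The reduction outputs
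$$\mathbf\Pi=\tilde{\mathbf E}\mathbf P\tilde{\mathbf E}^\top,\qquad n=m^t(2^{J+1}-2)K,\qquad k=m^tJK.\tag{3}$$
The $n\times n$ matrix $\mathbf\Pi$ is the orthogonal projection onto $\tilde{\mathbf E}\mathcal A$. It is rational because $\mathbf P$ and $\sigma^2$ are. For fixed $t$ and $J$, it can be computed in polynomial time.

Imposing consistency by a subspace and then encoding each block follows Guruswami et al. (2016). Step 2 draws on the smoothness idea of Khot (2002) and on the use of operator norms for expanding games by Dinur and Steurer (2014). Each level is a biased long code (Dinur and Safra 2005).

### Influence of the Levels

We explain informally why many levels are needed. A vector of $\mathcal A$ can be concentrated on very few blocks and spread over many labels within them, whether or not the formula is satisfiable. With a single level, its encoding looks Gaussian on those blocks. The set where it is positive is then small and has constant correlation with it. Expansion assumptions are the usual way to exclude such concentrated solutions.

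We allow these vectors, but make them unlike any 0/1 vector. The encoding of a spread vector has entries of typical size $2^{-j/2}$ on level $j$, and each level carries about $1/J$ of its squared norm. A 0/1 vector has only one nonzero value, so it can match only a constant number of levels. The encoding of a single label is close to 0/1 on all levels at once. Vectors with many scales play a similar role in the gap between discrepancy and singular values (Bollobás and Nikiforov 2004).

## Theoretical Analysis

We first prove the upper bounds. For $r=k$, the ratio $1/\kappa$ is already achieved by the oblivious algorithm of Das and Kempe (2011).

**Theorem 1.** *Consider $\kappa$-conditioned instances.*

*(1) With a suitable $\xi$, Algorithm 1 runs in polynomial time and returns $S$ with $|S|\le r$ and $R^2(S)\ge\min\{1,r/(\kappa k)\}\cdot\mathrm{OPT}_k$.*

*(2) The set $S$ of the $k$ entries of $\mathbf C^{-1}\boldsymbol b$ largest in absolute value satisfies $\mathrm{MSE}(S)\le\kappa\cdot\min_{|S'|\le k}\mathrm{MSE}(S')$.*

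*Proof.* (1) Let $O$ be an optimal set with coefficients $\boldsymbol\alpha^*$. Then $\mu\|\boldsymbol\alpha^*\|^2\le\boldsymbol\alpha^{*\top}\mathbf C\boldsymbol\alpha^*=\mathrm{OPT}_k\le1$. Hence $\boldsymbol x=\mathbf 1_O$, $\boldsymbol\alpha=\boldsymbol\alpha^*$ and $y_j=(\alpha_j^*)^2$ is feasible for Eq. (1), with value $\mathrm{OPT}_k$. The point found in line 1 therefore has $G\ge\mathrm{OPT}_k-\xi$.

The intervals lie in $[0,r)$, so $|S_\tau|\le r$. For uniformly random $\tau$, we have $\mathrm P(j\in S_\tau)=p_j$. Let $\hat\alpha_j=\alpha_j/p_j$ for $j\in S_\tau$, and $\hat\alpha_j=0$ otherwise. As $p_j=0$ implies $\alpha_j=0$, we have $\mathbb E[\hat{\boldsymbol\alpha}]=\boldsymbol\alpha$. Using $\mathbf C\preceq\kappa\mu\mathbf I$ on $\hat{\boldsymbol\alpha}-\boldsymbol\alpha$ gives
$$\mathbb E[\hat{\boldsymbol\alpha}^\top\mathbf C\hat{\boldsymbol\alpha}]\le\boldsymbol\alpha^\top(\mathbf C-\mu\mathbf I)\boldsymbol\alpha+\mu\sum_{j:p_j>0}\alpha_j^2\big(1+\kappa(1/p_j-1)\big).$$
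Let $\beta=\min\{1,r/(\kappa k)\}$. If $p_j=1$, the $j$-th summand is $\alpha_j^2\le y_j$. Otherwise it is at most $\kappa\alpha_j^2/p_j\le\kappa ky_j/r$. In both cases it is at most $y_j/\beta$. Using the coefficients $\beta\hat{\boldsymbol\alpha}$, we get
$$\mathbb E[R^2(S_\tau)]\ge2\beta\boldsymbol b^\top\boldsymbol\alpha-\beta^2\boldsymbol\alpha^\top(\mathbf C-\mu\mathbf I)\boldsymbol\alpha-\beta\mu\sum_jy_j\ge\beta G\ge\beta\,\mathrm{OPT}_k-\xi .$$
By Cramer's rule, every number $R^2(S)-\beta\,\mathrm{OPT}_k$ is rational with denominator at most some computable $B$ of polynomial bit length. With $\xi<1/B$, such a number is nonnegative whenever it is at least $-\xi$.

(2) Let $\boldsymbol\alpha^\circ=\mathbf C^{-1}\boldsymbol b$ and $e_0=1-\boldsymbol b^\top\boldsymbol\alpha^\circ\ge0$. The mean squared error of the coefficients $\boldsymbol\alpha$ is
$$e_0+(\boldsymbol\alpha-\boldsymbol\alpha^\circ)^\top\mathbf C(\boldsymbol\alpha-\boldsymbol\alpha^\circ).\tag{4}$$
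Let $e_1=\sum_{j\notin S}(\alpha_j^\circ)^2$. Every $\boldsymbol\alpha$ with at most $k$ nonzero entries has $\|\boldsymbol\alpha-\boldsymbol\alpha^\circ\|^2\ge e_1$, and hence error at least $e_0+\mu e_1$. Restricting $\boldsymbol\alpha^\circ$ to $S$ gives error at most $e_0+\kappa\mu e_1$. □

Next, we analyze the reduction. Lemmas 1 to 3 correspond to its three steps, and their full proofs are in the supplementary material below.

Lemma 1 says that $\mathbf W$ shrinks every weighted labeling of a far formula. The expander penalizes uneven weights, and the links penalize even ones. Lemma 2 amplifies this effect: a vector whose width is much smaller than $t$ has almost width one along some factor, so it can be shrunk repeatedly. Lemma 3 shows that every subset of $\Omega$ decodes to a short list of labels plus a small error. The length of this list does not depend on $t$.

**Lemma 1.** *There is an absolute constant $c\in(0,1/4)$ such that, if the formula is far, every $\boldsymbol g\in\mathbb R^{U\times\Sigma}$ of width at most 1 satisfies $\|\mathbf W\boldsymbol g\|\le(1-2c)\|\boldsymbol g\|$.*

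**Lemma 2.** *For all $L\ge1$ and $\eta>0$, there is $t=t(L,\eta)$ such that, if the formula is far, every $\boldsymbol g\in\mathbb R^{U^t\times\Sigma^t}$ of width at most $L$ satisfies $\|\mathbf P\boldsymbol g\|\le\eta\|\boldsymbol g\|$.*

**Lemma 3.** *Let $L=J2^J$ and $\eta=14/\sqrt{J-1}$. For every $t$ and every $S\subseteq\Omega$, setting to zero at most $L$ entries of $\mathbf E^\top\mathbf 1_S$ leaves a vector of norm at most $\eta\sqrt{|S|}$.*

**Theorem 2.** *Fix $\delta\in(0,1)$. Given a rational $n\times n$ orthogonal projection matrix $\mathbf\Pi$ and an integer $k$, it is NP-hard to distinguish between the following cases.*

- ***Yes:*** *some set $S^*$ of size $k$ has $\|\mathbf\Pi\mathbf 1_{S^*}\|^2\ge(1-\delta)k$.*
- ***No:*** *every set $S$, of any size, has $\|\mathbf\Pi\mathbf 1_S\|^2\le\delta|S|$.*

*This holds even if all diagonal entries of $\mathbf\Pi$ are at most $\delta$, $k\ge1/\delta$, and $k/n<1$ is a constant depending only on $\delta$.*

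*Proof.* Let $J=1+\lceil784/\delta\rceil$. Take $L$ and $\eta$ from Lemma 3, so that $4\eta^2\le\delta$. Then take $t=t(L,\eta)$ from Lemma 2, and output Eq. (3).

The claims about $k$ follow from Eq. (3). We have $\mathbf\Pi\preceq\tilde{\mathbf E}\tilde{\mathbf E}^\top$, and the entries of each $\boldsymbol\psi_{\boldsymbol a}$ lie in $[-1,1]$. As $K\ge7^t$, each diagonal entry of $\mathbf\Pi$ is at most $7^t/\sigma^2\le1/(J-1)\le\delta$.

Suppose that the formula is satisfiable. A satisfying assignment gives one label to each clause. The 0/1 vector $\boldsymbol g^*$ of this labeling has $Q(\boldsymbol g^*)=0$, so $\mathbf W\boldsymbol g^*=\boldsymbol g^*$. Its $t$-th tensor power lies in $\mathcal A$ and has a single 1 in each block $\boldsymbol u$, at some label $\boldsymbol a(\boldsymbol u)$.

Let $S^*$ be the set that equals $T_{\boldsymbol a(\boldsymbol u)}$ in each block $\boldsymbol u$. Then $|S^*|=k$. The vector with the blocks $\boldsymbol\psi_{\boldsymbol a(\boldsymbol u)}$ lies in the range of $\mathbf\Pi$. By Eq. (2), its squared distance from $\mathbf 1_{S^*}$ is at most $m^tK=k/J$. Thus, $\|\mathbf\Pi\mathbf 1_{S^*}\|^2\ge k-k/J\ge(1-\delta)k$.

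Suppose that the formula is far, and let $S$ be any set. Apply Lemma 3 to each block of $S$. This writes $\tilde{\mathbf E}^\top\mathbf 1_S=\boldsymbol g+\boldsymbol g'$ with disjoint supports, where $\boldsymbol g$ has width at most $L$ and $\|\boldsymbol g'\|^2\le\eta^2|S|$. Also $\|\boldsymbol g\|\le\|\tilde{\mathbf E}^\top\mathbf 1_S\|\le\sqrt{|S|}$. By Lemma 2,
$$\|\mathbf\Pi\mathbf 1_S\|=\|\mathbf P(\boldsymbol g+\boldsymbol g')\|\le\eta\|\boldsymbol g\|+\|\boldsymbol g'\|\le2\eta\sqrt{|S|}\le\sqrt{\delta|S|}.\qquad\square$$

We now turn the subspace into a regression instance by giving its directions a small variance. In the Yes case, the variables of $S^*$ help each other by a factor of almost $\kappa$. In the No case, no set does noticeably better than the same number of uncorrelated variables.

**Theorem 3.** *Fix a rational $\kappa>1$ and $\varepsilon>0$. Given a $\kappa$-conditioned instance, a budget $k$ and a rational $\rho>0$, both of the following tasks are NP-hard.*

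*(1) Distinguish $\mathrm{OPT}_k\ge\rho$ from*
$$R^2(S)\le(1+\varepsilon)\frac{|S|}{\kappa k}\,\rho\quad\text{for all sets }S.$$
*This holds even if $k\ge1/\varepsilon$ and $\rho\ge\rho_0$, where $\rho_0>0$ depends only on $\kappa$ and $\varepsilon$.*

*(2) Distinguish $\min_{|S|\le k}\mathrm{MSE}(S)\le\rho$ from $\min_{|S|\le k}\mathrm{MSE}(S)\ge\kappa\rho/(1+\varepsilon)$.*

*Proof.* Choose a rational $\delta\in(0,\min\{1,\varepsilon\})$ such that $\mu=(1+\delta)/\kappa$ satisfies $\mu<1$ and
$$(\mu+3\delta)(1+\delta/\mu)\le(1+\varepsilon)/\kappa.\tag{5}$$
This is possible because the left side tends to $1/\kappa$ as $\delta\to0$. Take $(\mathbf\Pi,k)$ from Theorem 2, and let $\mathrm{Diag}(\mathbf\Pi)$ be the diagonal part of $\mathbf\Pi$. Define
$$\mathbf C'=\mathbf I-(1-\mu)\mathbf\Pi,\qquad\mathbf C=\mathbf C'+(1-\mu)\,\mathrm{Diag}(\mathbf\Pi).$$
Then $\mathbf C$ has unit diagonal, and $\mu\mathbf I\preceq\mathbf C'\preceq\mathbf C\preceq(1+\delta)\mathbf I=\kappa\mu\mathbf I$. In the Yes case,
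$$\mathbf 1_{S^*}^\top\mathbf C\mathbf 1_{S^*}\le k-(1-\mu)(1-\delta)k+\delta k\le(\mu+2\delta)k.\tag{6}$$
By the Schur complement, any $\boldsymbol b$ with $\boldsymbol b^\top\mathbf C^{-1}\boldsymbol b\le1$ completes $\mathbf C$ to a valid instance.

(1) Let $\theta=1/\lceil\sqrt{n/\mu}\,\rceil$ and $\boldsymbol b=\theta\mathbf 1$. Then $\boldsymbol b^\top\mathbf C^{-1}\boldsymbol b\le\theta^2n/\mu\le1$. Let $\rho=\theta^2k/(\mu+2\delta)$. As $\theta^2\ge\mu/(4n)$ and $k/n$ is constant, $\rho$ is bounded below by a positive constant.

In the Yes case, the best multiple of $\mathbf 1_{S^*}$ as the coefficient vector gives, by Eq. (6),
$$R^2(S^*)\ge\frac{(\theta k)^2}{\mathbf 1_{S^*}^\top\mathbf C\mathbf 1_{S^*}}\ge\rho .$$

Consider the No case. The eigenvalues of $\mathbf\Pi_S$ lie in $[0,1]$, and $1/(1-(1-\mu)x)\le1+x/\mu$ on this interval. Hence $\mathbf C_S^{-1}\preceq(\mathbf C'_S)^{-1}\preceq\mathbf I+\mathbf\Pi_S/\mu$, which gives
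$$R^2(S)\le\theta^2\big(|S|+\|\mathbf\Pi\mathbf 1_S\|^2/\mu\big)\le\theta^2(1+\delta/\mu)|S|\le(1+\varepsilon)\frac{|S|}{\kappa k}\,\rho,$$
where the last inequality holds by Eq. (5).

(2) Use the budget $n-k$. Let $\nu=\mathbf 1^\top\mathbf C\mathbf 1$, choose a rational $\theta>0$ with $1/(\nu+\delta k)\le\theta^2\le1/\nu$, and let $\boldsymbol b=\theta\mathbf C\mathbf 1$. Then $\boldsymbol\alpha^\circ=\theta\mathbf 1$, and $e_0=1-\theta^2\nu$ lies in $[0,\theta^2\delta k]$. Writing $T$ for the complement of $S$, Eq. (4) gives
$$\mathrm{MSE}(S)=e_0+\theta^2\min\{\boldsymbol w^\top\mathbf C\boldsymbol w\mid w_j=1\text{ for all }j\in T\}.$$
Let $\rho=\theta^2(\mu+3\delta)k$. In the Yes case, $T=S^*$ and $\boldsymbol w=\mathbf 1_{S^*}$ give $\mathrm{MSE}(S)\le\rho$ by Eq. (6).

Consider the No case. Every feasible $S$ has $|T|\ge k$. We have $\mathbf C^{-1}\preceq(\mathbf C')^{-1}\preceq\mathbf I+\mathbf\Pi/\mu$. For every $\boldsymbol w$ equal to 1 on $T$, the Cauchy–Schwarz inequality gives
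$$|T|^2=(\boldsymbol w^\top\mathbf 1_T)^2\le(\boldsymbol w^\top\mathbf C\boldsymbol w)(\mathbf 1_T^\top\mathbf C^{-1}\mathbf 1_T)\le(\boldsymbol w^\top\mathbf C\boldsymbol w)(1+\delta/\mu)|T|.$$
Thus, $\mathrm{MSE}(S)\ge\theta^2k/(1+\delta/\mu)\ge\kappa\rho/(1+\varepsilon)$ by Eq. (5). □

Theorems 1 and 3 together give the thresholds.

**Corollary 1.** *Assume P ≠ NP, and fix a rational $\kappa>1$. On $\kappa$-conditioned instances, a polynomial-time $(\omega,\beta)$-approximation algorithm exists if and only if $\beta\le\omega/\kappa$. The impossibility persists if a sufficiently small constant additive error in $R^2$ is allowed. The best polynomial-time ratio for the mean squared error with $k$ variables is exactly $\kappa$.*

*Proof.* If $\beta\le\omega/\kappa$, apply Theorem 1(1) with $r=\lceil\omega k\rceil$. Otherwise, choose $\varepsilon$ such that $\beta'=(1+\varepsilon)(\omega+\varepsilon)/\kappa<\beta$. The instances of Theorem 3(1) have $\lceil\omega k\rceil\le(\omega+\varepsilon)k$. The output of an $(\omega,\beta)$-approximation algorithm then has $R^2\ge\beta\rho$ in the Yes case and $R^2\le\beta'\rho$ in the No case. Computing this value separates the cases, even with an additive error below $(\beta-\beta')\rho_0$. The last claim follows from Theorems 1(2) and 3(2). □

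**Corollary 2** (Conjecture of Axiotis and Sviridenko). *Let $h$ be a positive nondecreasing function with $h(\kappa)<\kappa$ for some rational $\kappa>1$, e.g., any such function that is $o(\kappa)$. Unless P = NP, there is $\xi>0$ such that no polynomial-time algorithm always returns $S$ with $R^2(S)\ge\mathrm{OPT}_k-\xi$ and $|S|\le k\cdot h(\kappa_{|S|+k})$.*

*Proof.* On $\kappa$-conditioned instances, such an algorithm returns at most $h(\kappa)k$ variables. Apply Corollary 1 with $\omega=h(\kappa)$ and $\beta=1$. □

The reduction is deterministic, so the same lower bounds hold for bounded-error randomized algorithms unless NP ⊆ BPP.

**Remark 1.** We make three observations.

(1) Das and Kempe (2011) proved $\gamma\ge\lambda_{\min}(\mathbf C)$, and the unit diagonal gives $\lambda_{\min}(\mathbf C)\ge1/\kappa$. Thus, PORSS achieves the ratio $1-e^{-1/\kappa}\ge(1-\frac1{2\kappa})\frac1\kappa$ in polynomial expected time. Unless NP ⊆ BPP, this is within a factor $1-\frac1{2\kappa}$ of the best worst-case ratio at condition number $\kappa$. Under the same assumption, for $\kappa>2$ no efficient operator can ensure that a population of subsets of size below $2k$ contains one reaching $\mathrm{OPT}_k$.

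(2) Adding variables that are uncorrelated with everything else changes no $R^2$ value and keeps the instance $\kappa$-conditioned. Hence, Theorem 3 also holds with $k\le n^{\zeta}$ for any fixed $\zeta>0$.

(3) In the No case of Theorem 2, splitting $\boldsymbol x\in\{-1,0,1\}^n$ by sign gives $\boldsymbol x^\top\mathbf\Pi\boldsymbol x\le2\delta\|\boldsymbol x\|^2$. For $\mathbf A=\mathbf\Pi-\mathrm{Diag}(\mathbf\Pi)$, the maximum of $\boldsymbol x^\top\mathbf A\boldsymbol x/\|\boldsymbol x\|^2$ over such nonzero vectors is therefore at least $1-2\delta$ in the Yes case and at most $2\delta$ in the No case. This problem, QP-Ratio, is thus NP-hard to approximate within any constant. Bhaskara et al. (2012) obtained that conclusion under a hypothesis on random $k$-AND formulas.

## Conclusion

This paper determines, assuming P ≠ NP, how well the Pareto front of sparse regression can be approximated at any fixed condition number $\kappa$. A polynomial-time algorithm loses a total factor of $\kappa$, which it may divide between the size of the subset and its $R^2$. For restricted condition numbers, our lower bound matches the $O(\kappa k)$ algorithm of Axiotis and Sviridenko (2021) up to a constant factor, while the exact upper bound of Theorem 1 uses the condition number of the whole matrix. The reduction does not cover condition numbers that grow polynomially with $n$.

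## Supplementary Material

**Proof of Lemma 1.** Choose a label $\phi(u)$ for each clause $u$ such that $g(u,a)=0$ for all $a\ne\phi(u)$. Let $h_u=g(u,\phi(u))$ and $\boldsymbol h'=\boldsymbol h-\bar h\mathbf 1$. Call a link $(\{u,w\},y)$ *violated* if $\phi(u)$ and $\phi(w)$ give different values to $y$. Let $B$ be the set of clauses that are in a violated link.

Give each variable the value that it has under the label of the first clause containing it. This assignment agrees with $\phi(u)$ for every clause $u\notin B$, and so satisfies that clause. As the formula is far, $|B|\ge c_0m$.

A violated link contributes $h_u^2+h_w^2$ to $Q(\boldsymbol g)$. Together with the expansion of $H$, this gives
$$Q(\boldsymbol g)\ge\sum_{u\in B}h_u^2+c_1\|\boldsymbol h'\|^2 .$$
Summing $\bar h^2\le2h_u^2+2(h'_u)^2$ over $B$ gives $c_0m\bar h^2\le2\sum_{u\in B}h_u^2+2\|\boldsymbol h'\|^2$. Thus,
$$\|\boldsymbol g\|^2=m\bar h^2+\|\boldsymbol h'\|^2\le\frac3{c_0}\Big(\sum_{u\in B}h_u^2+\|\boldsymbol h'\|^2\Big)\le\frac{3\,Q(\boldsymbol g)}{c_0c_1}.$$
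Let $c=c_0c_1/(168\Delta)$. As $\mathbf 0\preceq\mathbf W\preceq\mathbf I$, we have
$$\|\mathbf W\boldsymbol g\|^2\le\boldsymbol g^\top\mathbf W\boldsymbol g\le(1-4c)\|\boldsymbol g\|^2\le(1-2c)^2\|\boldsymbol g\|^2.\qquad\square$$

**Proof of Lemma 2.** Let $D=7(\Delta+1)$. We first prove two claims.

*Claim A: applying any $\mathbf W_i$ multiplies the width by at most $D$.*

The entry $(\boldsymbol u,\boldsymbol a)$ of $\mathbf W_i\boldsymbol g$ depends only on entries $(\boldsymbol u',\boldsymbol a')$ that agree with $(\boldsymbol u,\boldsymbol a)$ outside position $i$, and for which $u'_i$ is equal or connected to $u_i$. For fixed $\boldsymbol u$, there are at most $\Delta+1$ such blocks $\boldsymbol u'$. Each nonzero entry in them affects at most 7 labels $\boldsymbol a$. This proves the claim.

*Claim B: if $\boldsymbol g$ has width at most $c^2t$, then $\|\mathbf W_i\boldsymbol g\|\le(1-c)\|\boldsymbol g\|$ for some $i$.*

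Call a nonzero entry $(\boldsymbol u,\boldsymbol a)$ of $\boldsymbol g$ *$i$-crowded* if its block has another nonzero entry whose label differs from $\boldsymbol a$ only in position $i$. Each other entry of the block makes $(\boldsymbol u,\boldsymbol a)$ crowded for at most one $i$. Hence, every entry is $i$-crowded for at most $c^2t$ values of $i$. By averaging, there is an $i$ for which the restriction $\boldsymbol g''$ of $\boldsymbol g$ to its $i$-crowded entries has $\|\boldsymbol g''\|^2\le c^2\|\boldsymbol g\|^2$.

Let $\boldsymbol g'=\boldsymbol g-\boldsymbol g''$. Fixing the clauses and labels in all positions other than $i$ gives a slice of $\boldsymbol g'$ in $\mathbb R^{U\times\Sigma}$. Every slice has width at most 1, because $\boldsymbol g'$ contains no $i$-crowded entry. The slices partition the coordinates, and $\mathbf W_i$ applies $\mathbf W$ to each slice. By Lemma 1, $\|\mathbf W_i\boldsymbol g'\|\le(1-2c)\|\boldsymbol g'\|$. Thus,
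$$\|\mathbf W_i\boldsymbol g\|\le(1-2c)\|\boldsymbol g'\|+\|\boldsymbol g''\|\le(1-c)\|\boldsymbol g\|,$$
which proves the claim.

Now choose a positive integer $\ell$ with $(1-c)^\ell\le\eta$, and let $t=\lceil LD^\ell/c^2\rceil$. Start from $\boldsymbol g$ of width at most $L$. By Claim A, the width stays at most $c^2t$ during $\ell$ applications of operators $\mathbf W_i$. Hence, Claim B can be applied $\ell$ times, giving indices $i_1,\dots,i_\ell$ with
$$\|\mathbf W_{i_\ell}\cdots\mathbf W_{i_1}\boldsymbol g\|\le(1-c)^\ell\|\boldsymbol g\|\le\eta\|\boldsymbol g\|.$$
The definition of $\mathcal A$ gives $\mathbf W_i\mathbf P=\mathbf P$, and transposing gives $\mathbf P\mathbf W_i=\mathbf P$. Therefore, $\|\mathbf P\boldsymbol g\|=\|\mathbf P\mathbf W_{i_\ell}\cdots\mathbf W_{i_1}\boldsymbol g\|\le\eta\|\boldsymbol g\|$. □

**Proof of Lemma 3.** We may assume $S\neq\emptyset$. We first show that every unit vector $\boldsymbol w\in\mathbb R^{\Sigma^t}$ with $\max_{\boldsymbol a}w_{\boldsymbol a}^2\le2^{-J}$ satisfies
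$$\mathbf 1_S^\top\mathbf E\boldsymbol w\le\eta\sqrt{|S|}.\tag{7}$$

Let $Z=\sum_{\boldsymbol a}w_{\boldsymbol a}\boldsymbol\psi_{\boldsymbol a}=\sigma\mathbf E\boldsymbol w$. Consider a uniformly random point of $\Omega_j$, and let $p=2^{-j}$. The values $\psi_{\boldsymbol a}$ are independent with mean 0, and $\mathbb E[\psi_{\boldsymbol a}^4]\le\mathbb E[\psi_{\boldsymbol a}^2]\le p$. Hence,
$$\mathbb E[Z^4]\le p\sum_{\boldsymbol a}w_{\boldsymbol a}^4+3p^2\le p\,2^{-J}+3p^2\le4p^2 .$$
As $|\Omega_j|=2^jK$, the sum of $Z^4$ over $\Omega_j$ is at most $4K2^{-j}$.

Write $|S|=sK$. Then $|S\cap\Omega_j|\le K\min\{s,2^j\}$. By Hölder's inequality on each level,
$$
\begin{aligned}
\sum_{\boldsymbol x\in S}Z(\boldsymbol x)&\le\sum_{j=1}^J|S\cap\Omega_j|^{3/4}\big(4K2^{-j}\big)^{1/4}\\
&\le\sqrt2\,K\Big(\sum_{j:2^j\le s}2^{j/2}+s^{3/4}\sum_{j:2^j>s}2^{-j/4}\Big)\\
&\le\sqrt2\,K\sqrt s\,\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\le14K\sqrt s .
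\end{aligned}
$$
Dividing by $\sigma\ge\sqrt{(J-1)K}$ proves Eq. (7).

Now let $\boldsymbol g=\mathbf E^\top\mathbf 1_S$, so that $\|\boldsymbol g\|^2\le|S|$. Obtain $\boldsymbol g'$ by setting to zero the $L$ entries largest in absolute value, or all entries if there are fewer than $L$. Every entry of $\boldsymbol g'$ has square at most $|S|/L$.

Suppose that $\|\boldsymbol g'\|>\eta\sqrt{|S|}$. Then $\boldsymbol w=\boldsymbol g'/\|\boldsymbol g'\|$ has $\max_{\boldsymbol a}w_{\boldsymbol a}^2\le1/(L\eta^2)\le2^{-J}$. By Eq. (7),
$$\|\boldsymbol g'\|=\boldsymbol g^\top\boldsymbol w=\mathbf 1_S^\top\mathbf E\boldsymbol w\le\eta\sqrt{|S|},$$
a contradiction. □
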